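# Auditing Evaluator Ensembles Without Ground Truth: Order of Independence and the Minimax Cost of Regret Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator ensemble that selects the best of $K$ responses can be hacked through errors its members share, and its own scores cannot reveal the loss. An audit must use external quality anchors, which are also noisy. We determine how accurately such an audit can measure target-quality regret. With $N$ audited responses and $L$ bounded anchors whose errors are conditionally centered and uncorrelated up to order $t$, the minimax error is, up to universal constants,

$$
\min\Big\{1,\ \sqrt{K/N}+\big(K^{1/s}-1\big)\sqrt{s/L}\Big\},\qquad s=\min\{2\lfloor t/2\rfloor,\ \log N\},
$$

for all $K\ge2$, $2\le t\le L$ and $N\ge K$. Even with unlimited data, accuracy $\varepsilon$ takes order $K/\varepsilon^2$ anchors under covariance assumptions, against $(\log K)/\varepsilon$ under independence. An explicit debiased estimator attains the rate. We also show that plain averaging is optimal up to constants in three related problems: selecting with the anchors, auditing with anchors that share errors with the ensemble, and auditing with only $K$ responses per prompt at all but very large sample sizes.

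## 1 Introduction

Best-of-$K$ search against a learned evaluator can raise the evaluator's score while lowering quality (Gao et al., 2023). Ensembles reduce this effect but leave shared mistakes open to exploitation (Coste et al., 2024; Eisenstein et al., 2023). A user of such a system needs to know its regret: how much worse is the selected response than the best one generated?

Afrin and Shihab (2026) show that the ensemble's scores cannot answer this question. They propose a certificate based on two external anchors with uncorrelated errors. The anchors recover the variance of the ensemble's error, and Bernstein's inequality converts that variance into a regret bound. The certificate is valid, but it is uninformative in all 855 settings they evaluate. This leaves open what any audit can learn about regret from imperfect anchors, and whether more data, more anchors or stronger independence is needed.

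We answer this question with one formula, valid for every search budget, panel size, order of independence $t\ge2$ and sample size $N\ge K$. It has three consequences.

1. **Covariance assumptions require a panel linear in the search budget.** With pairwise uncorrelated anchors, regret is identified only to within order $\min\{1,\sqrt{K/L}\}$. Neither a better concentration inequality nor a larger sample changes this.
2. **Independence of order $\log K$ gives an exponential saving.** The required panel size falls from $K/\varepsilon^2$ to $(\log K)/\varepsilon^2$. Further independence lowers it to $(\log K)/\varepsilon$, and no further.
3. **Limited independence acts like limited data.** Apart from the sampling term $\sqrt{K/N}$, an order-$t$ panel with unlimited data is as informative as an independent panel observed on $e^t$ responses, whenever $t\ge\log K$.

The upper bound rests on a bias correction that uses only products of at most $t$ anchor scores. The lower bound constructs two populations with different regrets, and then adjusts the higher-order dependence of the anchors until all observable scores have exactly the same distribution.

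## 2 Related Work

The closest result is the two-anchor certificate of Afrin and Shihab (2026), from which we take the audit problem and the idea of multiplying residuals of different anchors. It has no accompanying lower bound. Viola (2026) bounds decision regret from an evaluator's correlation with the truth, and Kohli (2026) measures error dependence in real panels. Fitas (2026) and Sarkar and Baichoo (2026) give minimax costs for auditing best-of-$K$ curves with true labels. The sampling term $\sqrt{K/N}$ appears in their work, and we do not claim it as new. Shah and Li (2026) estimate the value of the selected response from independent noisy scores. Regret also involves the best response, which the auditor cannot recognize, and this causes the second term in our rate.

With one prompt and independent binary anchors, the data form a binomial mixture. Tian et al. (2017) and Vinayak et al. (2019) learn the mixing law in Wasserstein distance at rates $1/L$ and $1/\sqrt{L\log N}$. Lin et al. (2026) establish the corresponding rates for threshold and piecewise polynomial functionals. Our formula agrees with this resolution for fixed $K$ and $t=L$. Applied to the expected maximum, a Wasserstein bound loses a factor $K$, whereas the correct factor is $\log K$. These results also require full independence. Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski et al. (1999) and Cai and Low (2011). Megow et al. (2026) construct distributions with $n$ equal moments and peaks separated at relative scale $1/n$. Our construction separates expected maxima at scale $(\log K)/n$.

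Several tools come from pseudorandomness. Smoothing followed by Taylor expansion is used by Diakonikolas et al. (2010). Our bound on centered elementary symmetric polynomials is of the type proved by Gopalan and Yehudayoff (2014). Bun and Steinke (2015) study the sharpness of tail bounds under limited independence. We use a completion result of O'Donnell and Zhao (2018), stated as Lemma 10. The Chebyshev construction for Theorem 5(c) follows the idea behind the approximate degree of OR (Nisan and Szegedy, 1994) and support-size lower bounds (Wu and Yang, 2019).

## 3 Setup

Let $X$ be a random prompt. Given $X$, candidate responses yield independent and identically distributed records $(q,\mathbf r,\mathbf Y)$. Here $q\in[0,1]$ is target quality, $\mathbf r$ is the vector of ensemble scores, and $\mathbf Y\in[0,1]^L$ contains the anchor scores. Write $\bar Y$ for the anchor mean.

A fixed nonconstant aggregation rule $A$ selects $k_A\in\arg\max_{k\le K}A(\mathbf r_k)$, with ties broken uniformly. Under a law $P$, the regret is

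$$
\operatorname{Reg}(P)=\mathbb E\Big[\max_{k\le K}q_k-q_{k_A}\Big].
$$

**Assumption 1 (Held-out anchors of order $t$).** For every $T\subseteq\{1,\dots,L\}$ with $1\le|T|\le t$,

$$
\mathbb E\Big[\prod_{\ell\in T}(Y_\ell-q)\ \Big|\ X,q,\mathbf r\Big]=0. \tag{1}
$$

The assumption holds if the anchors are conditionally unbiased and $t$-wise independent. For binary anchors it is equivalent to that property. The error distributions are unknown and may vary with the anchor, prompt and quality. Let $\mathcal P_t$ be the class of laws satisfying (1).

An audit draws at most $N$ records. Each comes from a fresh prompt or an earlier one, and this choice may be adaptive. The auditor sees only $(X,\mathbf r,\mathbf Y)$. The minimax error is

$$
\mathcal E(K,L,t,N)=\inf_{\text{audits}}\ \sup_{P\in\mathcal P_t}\mathbb E\big|\widehat{\operatorname{Reg}}-\operatorname{Reg}(P)\big|.
$$

Throughout, $K\ge2$, $2\le t\le L$ and $N\ge K$. Logarithms are natural, and $\asymp,\lesssim,\gtrsim$ hide universal constants. Put

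$$
\lambda=\log K,\qquad t_0=2\lfloor t/2\rfloor,\qquad s=\min\{t_0,\log N\},\qquad u=\min\{t_0,\lambda\},
$$

$$
\Delta_{\rm aud}=\big(K^{1/s}-1\big)\sqrt{s/L},\qquad \Delta_{\rm sel}=K^{1/u}\sqrt{u/L}.
$$

## 4 Anchor Independence Under Finite Search

All proofs appear in Appendix A.

### 4.1 What two anchors can miss

We begin with an example in which the error variance is known exactly.

**Proposition 2 (Two-anchor ambiguity).** Let $K\ge9$ and $a=\sqrt{\lambda/K}$. There are two laws, each with two conditionally independent unbiased anchors, under which all observable scores have the same distribution. In both, the ensemble is unanimous and has centered error of variance $a^2$. The regret is at most $a$ under one law and at least $1-a-1/K$ under the other.

Thus two independent anchors cannot always distinguish nearly perfect selection from nearly maximal regret.

### 4.2 The minimax error of an audit

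**Theorem 3 (Minimax audit error).** For all $K\ge2$, $2\le t\le L$ and $N\ge K$,

$$
\mathcal E(K,L,t,N)\asymp\min\Big\{1,\ \sqrt{K/N}+\Delta_{\rm aud}\Big\}. \tag{2}
$$

Moreover, $\mathcal P_t$ contains two laws with identical observable distributions whose regrets differ by at least a universal constant times

$$
\min\Big\{1,\ \big(K^{1/t_0}-1\big)\sqrt{t_0/L}\Big\}. \tag{3}
$$

The lower bounds hold with one prompt, binary anchors and a unanimous ensemble.

The theorem also governs certificates. By Markov's and Hoeffding's inequalities, the median of $O(\log(2/\delta))$ independent audits is within a constant multiple of (2) with probability at least $1-\delta$. Conversely, take any upper confidence bound for regret that is valid at level $1-\delta$ on $\mathcal P_t$. Under the lower-regret law in (3), it exceeds the true regret by at least the gap between the two laws with probability at least $1-\delta$, at every sample size.

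**Corollary 4 (Required panel size).** There are universal $\varepsilon_0,C_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $N\ge C_0K/\varepsilon^2$, the smallest $L$ with $\mathcal E\le\varepsilon$ has the following order.

| Anchor errors | Required $L$ |
|---|---|
| Pairwise uncorrelated ($t=2$) | $K/\varepsilon^2$ |
| Even order $t\le\log K$ | $tK^{2/t}/\varepsilon^2$ |
| Independent ($t=L$) | $\dfrac{\log K}{\varepsilon}+\dfrac{\log^2K}{\varepsilon^2\log N}$ |

The first row also holds under the weaker orthogonality conditions of Afrin and Shihab (2026), imposed on every pair of anchors.

Their conditions require that, given $X$, the anchor errors be centered, mutually uncorrelated, and uncorrelated with the ensemble's error. No certificate resting on those conditions alone can therefore be uniformly accurate with a small panel. The last row shows the price of the smallest possible panel: using order $(\log K)/\varepsilon$ anchors requires $K^{\Theta(1/\varepsilon)}$ responses.

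### 4.3 An audit that attains the bound

The *plug-in audit* draws $K$ records per prompt and averages $\max_k\bar Y_k-\bar Y_{k_A}$ over prompts. It attains (2) when $s<16\lambda$. Otherwise we correct its bias.

Let $n$ be the largest even integer at most $s$, and set

$$
\Omega=\frac{\sqrt{nL}}{32},\qquad M=\lceil\lambda\rceil+1,\qquad h=\frac{2M}{\Omega},\qquad B=e^{n/16}.
$$

Let $G$ be the distribution function of an independent variable $\xi$ with density proportional to $\big(\sin(x/h)/(x/h)\big)^{2M}$. For $\mathbf z\in\mathbb R^L$, write

$$
U_j(\mathbf z)=\binom Lj^{-1}\sum_{|T|=j}\prod_{\ell\in T}z_\ell,\qquad U_0=1.
$$

For a threshold $\tau$, define

$$
\varphi_\tau(\mathbf Y)=\sum_{j=0}^{n-1}\frac{(-1)^j}{j!}\,G^{(j)}(\tau-\bar Y)\,U_j(\mathbf Y-\bar Y\mathbf 1). \tag{4}
$$

This is a nearly unbiased estimate of the smoothed indicator $G(\tau-q)$. It expands around the anchors' own mean. It therefore avoids splitting the panel into independent halves, which Assumption 1 would not justify.

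On one prompt, draw $K$ groups of $\lceil KB^2\rceil$ records each. Let $\bar\varphi_k(\tau)$ and $\bar I_k(\tau)$ be the averages of $\varphi_\tau(\mathbf Y)$ and $\mathbf 1\{\bar Y\le\tau\}$ in group $k$, and put

$$
W=\int_0^1\Big(\prod_{k=1}^K\bar I_k(\tau)-\prod_{k=1}^K\bar\varphi_k(\tau)\Big)\,d\tau. \tag{5}
$$

The *debiased audit* computes the plug-in estimate on $\lfloor N/(2K)\rfloor$ prompts and adds the average of $W$ over $\lceil K^2B^2\rceil$ further prompts. The result is clipped to $[0,1]$.

### 4.4 When averaging cannot be improved

The debiased audit uses two features of the design. Condition (1) holds given the ensemble's scores, and some prompts receive many more than $K$ draws. The next theorem shows that both are needed. It also treats selection by the anchors themselves.

Let $\mathcal Q_t\supseteq\mathcal P_t$ be the class obtained by deleting $\mathbf r$ from the conditioning in (1). In this class the ensemble may share errors with the anchors.

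**Theorem 5 (Optimality of the mean).**

**(a) Selection.** Among all randomized rules that select a candidate from $\mathbf Y_1,\dots,\mathbf Y_K$, the minimax regret over $\mathcal Q_t$ has order $\min\{1,\Delta_{\rm sel}\}$. Maximizing $\bar Y_k$ attains it. The lower bound holds even for rules that know the law.

**(b) Anchors that are not held out.** The minimax audit error over $\mathcal Q_t$ has order

$$
\min\Big\{1,\ \sqrt{K/N}+\Delta_{\rm sel}\Big\}, \tag{6}
$$

and the plug-in audit attains it. Even the selected quality $\mathbb E q_{k_A}$ can differ by order $\min\{1,\Delta_{\rm sel}\}$ between observationally identical laws.

**(c) Only $K$ records per prompt.** Suppose an audit draws at most $K$ records from each sampled prompt. If $K$ exceeds a universal constant and $N\le\exp(K^{1/5})$, its minimax error over $\mathcal P_t$ also has order (6).

By part (a), minimum aggregation, disagreement penalties and learned weights cannot improve the worst-case order. For large panels, the regret guarantee $\sqrt{(\log K)/L}$ holds exactly when $t\gtrsim\log K$. With independent evaluators, selecting to accuracy $\varepsilon$ takes order $(\log K)/\varepsilon^2$ of them, while a sufficiently large audit needs only order $(\log K)/\varepsilon$.

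### 4.5 Error shared by all anchors

Anchors can have a common mode of their own. Its effect is additive.

**Corollary 6 (Common-mode anchor error).** Fix $v>0$. Consider laws in which each record has a latent $q'\in[0,1]$ such that (1) holds with $q'$ in place of $q$, and $\mathbb E\exp((q'-q)^2/v)\le2$. The minimax audit error over this class has order

$$
\min\Big\{1,\ \sqrt{K/N}+\Delta_{\rm aud}+\sqrt{v\log K}\Big\}.
$$

## 5 Conclusion and Implications

Best-of-$K$ regret can be certified without true labels, at a cost set by the order to which anchor errors are uncorrelated. Panels with identical covariance can differ exponentially in the search budget they can audit. The most economical audits need independence beyond order $\log K$, anchors held out from selection, and many responses on the same prompts.

## Limitations

The results are worst-case statements. Particular populations can be much easier, as when one anchor is known to be an exact verifier. The constants are not optimized, and we report no experiments. Assumption 1 cannot be verified from scores alone and needs support from the design of the anchors. Every audited response is scored by all anchors, so we do not optimize adaptive allocation of anchor calls. Candidates are independent given the prompt, which excludes adaptive proposals and policy training.

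## Appendix A: Proofs

### A.1 Proof of Proposition 2

Since $K\ge9$, we have $a\le1/2$. Use one prompt, let every judge output $a$, and let the anchors be independent Bernoulli$(q)$ variables given $q$. The observable law depends only on the first two moments of $q$.

In the first law, $q$ is uniform on $\{0,2a\}$. In the second, $q=1$ with probability $p=a^2/(a^2+(1-a)^2)\ge a^2$, and otherwise $q=a-a^2/(1-a)\ge0$. Both have mean $a$ and variance $a^2$, and the selected quality has mean $a$ in both. The expected maximum is at most $2a$ in the first law and at least $1-e^{-Kp}\ge1-1/K$ in the second. ∎

### A.2 The plug-in audit

**Lemma 7.** For every law in $\mathcal Q_t$ and every even $n$ with $2\le n\le t$,

$$
\mathbb E\big[|\bar Y-q|^n\mid X\big]\le(n/L)^{n/2}. \tag{7}
$$

Consequently, $\mathbb E\max_{k\le K}|\bar Y_k-q_k|\lesssim\Delta_{\rm sel}$.

*Proof.* Condition on $(X,q)$ and round each $Y_\ell$ independently to a bit with mean $Y_\ell$. Rounding preserves the vanishing mixed moments, so the bits are $t$-wise independent Bernoulli$(q)$ variables. The $n$th moment of their centered sum equals its value under full independence. By symmetrization and Khintchine's inequality, this is at most $(n-1)!!\,L^{n/2}\le(nL)^{n/2}$. Jensen's inequality removes the rounding and gives (7).

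It follows that $\mathbb E\max_k|\bar Y_k-q_k|\le K^{1/n}\sqrt{n/L}$. Take $n=\min\{t_0,2\lceil\lambda\rceil\}$. If $t_0\le\lambda$, then $n=u$. Otherwise $u=\lambda\le n\le5\lambda$. Both cases give the claim. ∎

The plug-in statistic lies in $[0,1]$ and differs from $\max_kq_k-q_{k_A}$ by at most $2\max_k|\bar Y_k-q_k|$. With $\lfloor N/K\rfloor$ prompts, its error is therefore

$$
\lesssim\sqrt{K/N}+\Delta_{\rm sel}\qquad\text{throughout }\mathcal Q_t. \tag{8}
$$

If $s<16\lambda$, then either $s=u\le\lambda$ or $u=\lambda\le s<16\lambda$. In both cases $\Delta_{\rm sel}\asymp\Delta_{\rm aud}$. This proves the upper bound of Theorem 3 in that range.

### A.3 The debiased audit

Assume now that $s\ge16\lambda$, and use the parameters of Section 4.3. Then $s/2\le n\le t$ and $4^{-n}\le1/K$.

**Lemma 8.** Let $F_X$ be the conditional distribution function of $q+\xi$ given $X$, and let $b_X(\tau)=\mathbb E[\varphi_\tau(\mathbf Y)\mid X]-F_X(\tau)$.

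1. Independent copies of $\xi$ satisfy $\mathbb E\max_{k\le K}|\xi_k|\le3h$.
2. For every $\mathbf Y$, we have $|\varphi_\tau(\mathbf Y)|\le B$ and $\int_{\mathbb R}|\varphi_\tau(\mathbf Y)-\mathbf 1\{\bar Y\le\tau\}|\,d\tau\le4Bh$.
3. The bias satisfies $\|b_X\|_\infty\le1/K$ and $\|b_X\|_1\le1/(K\Omega)$.

*Proof.* **Part 1.** The integral of $(\sin x/x)^{2M}$ is at least $2(\sin1)^{2M}$. Since $M\ge2$ and $(2\sin1)^2>e$,

$$
\mathbb E(|\xi|-2h)_+\le h\,\frac{\int_2^\infty x^{1-2M}dx}{(\sin1)^{2M}}\le2he^{-M}\le h/K.
$$

Now use $\max_k|\xi_k|\le2h+\sum_k(|\xi_k|-2h)_+$.

**Part 2.** Bernstein's inequality states that an entire function $f$ of exponential type $\Omega$, integrable on the real line, satisfies $\|f'\|_1\le\Omega\|f\|_1$ (Boas, 1954, Chapter 11). The density of $\xi$ is such a function. Iterating, and using $\|G^{(j)}\|_\infty\le\|G^{(j+1)}\|_1$, gives

$$
\|G^{(j)}\|_\infty\le\Omega^j\quad(j\ge0),\qquad\|G^{(j)}\|_1\le\Omega^{j-1}\quad(j\ge1). \tag{9}
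$$

Let $\mathbf z=\mathbf Y-\bar Y\mathbf 1$. For complex $w$, we have $|1+wz_\ell|^2\le\exp(2z_\ell\operatorname{Re}w+|w|^2)$. Since $\sum_\ell z_\ell=0$,

$$
\Big|\prod_\ell(1+wz_\ell)\Big|\le e^{L|w|^2/2}.
$$

Cauchy's coefficient estimate on $|w|=\sqrt{j/L}$, together with $\binom Lj\ge(L/j)^j$, yields

$$
|U_j(\mathbf z)|\le(ej/L)^{j/2}\le\gamma^j\quad(1\le j\le n),\qquad\gamma=\sqrt{en/L}. \tag{10}
$$

Because $\Omega\gamma\le n/16$, equations (9) and (10) give $|\varphi_\tau|\le e^{\Omega\gamma}\le B$. The term $j=0$ of (4) has $L^1(d\tau)$ distance $\mathbb E|\xi|\le3h$ from the indicator. The remaining terms have total $L^1$ norm at most $B/\Omega\le Bh$.

**Part 3.** Put $g(x)=G(\tau-x)$ and

$$
S(x)=\sum_{j=0}^{n-1}\frac{g^{(j)}(x)}{j!}\,U_j(\mathbf Y-x\mathbf 1).
$$

Then $S(\bar Y)=\varphi_\tau(\mathbf Y)$, while (1) gives $\mathbb E[S(q)\mid X]=F_X(\tau)$. Since $\frac{d}{dx}U_j(\mathbf Y-x\mathbf 1)=-jU_{j-1}(\mathbf Y-x\mathbf 1)$, the derivative of $S$ telescopes:

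$$
S'(x)=\frac{g^{(n)}(x)}{(n-1)!}\,U_{n-1}(\mathbf Y-x\mathbf 1).
$$

By (10),

$$
|U_{n-1}(\mathbf Y-x\mathbf 1)|=\Big|\sum_{j=0}^{n-1}\binom{n-1}{j}(\bar Y-x)^{n-1-j}U_j(\mathbf z)\Big|\le(|\bar Y-x|+\gamma)^{n-1}.
$$

Integrate $S'$ from $q$ to $\bar Y$. Using the two bounds in (9), with Fubini's theorem for the $L^1$ norm, we obtain

$$
\max\{\|b_X\|_\infty,\ \Omega\|b_X\|_1\}\le\frac{\Omega^n}{n!}\,\mathbb E\big[(|\bar Y-q|+\gamma)^n\mid X\big].
$$

By (7), Minkowski's inequality and $n!\ge(n/e)^n$, the right side is at most

$$
\Big(\frac{e(1+\sqrt e)\,\Omega}{\sqrt{nL}}\Big)^n\le4^{-n}\le\frac1K.\qquad∎
$$

We now complete the upper bound of Theorem 3.

**Budget.** The correction uses at most $4K^4B^4$ records. Since $16\lambda\le\log N$ and $n\le\log N$, this is at most $4\sqrt N\le N/2$.

**Bias.** Write $f_X=F_X+b_X$. The groups in (5) are independent given $X$, so

$$
\mathbb E\max_k\bar Y_k+\mathbb EW=1-\mathbb E\int_0^1f_X(\tau)^K\,d\tau.
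$$

Lemma 8 gives $|f_X|\le1+1/K$. Hence $|f_X^K-F_X^K|\le eK|b_X|$, whose integral is at most $e/\Omega\le h$. The quantity $1-\int_0^1F_X^K$ is the conditional mean of $\max_k(q_k+\xi_k)$ clipped to $[0,1]$. It is within $3h$ of $\mathbb E[\max_kq_k\mid X]$.

Finally, $k_A$ depends only on the ensemble scores and independent tie-breaking. Condition (1) with $|T|=1$ therefore gives $\mathbb E\bar Y_{k_A}=\mathbb Eq_{k_A}$. Before clipping, the total bias is at most $4h$.

**Variance.** For every group $i$ and threshold $\tau$,

$$
\mathbb E[\bar\varphi_i(\tau)^2\mid X]\le(1+1/K)^2+1/K\le1+4/K.
$$

A product of at most $K$ such independent factors has conditional $L^2$ norm at most $e^2$. Telescoping (5) gives

$$
|W|\le\sum_{k=1}^K\int_0^1|\bar I_k-\bar\varphi_k|\prod_{i<k}|\bar\varphi_i|\,d\tau.
$$

For the $k$th term, condition on $X$ and group $k$, and apply Minkowski's integral inequality and Lemma 8(2). This yields $\|W\|_2\le4e^2KBh\le30KBh$. The average over $\lceil K^2B^2\rceil$ prompts has standard deviation at most $30h$. The plug-in part has standard deviation $O(\sqrt{K/N})$.

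The expected error is thus $O(\sqrt{K/N}+h)$, and clipping cannot increase it. Since $h\lesssim\lambda/\sqrt{sL}\le\Delta_{\rm aud}$, the upper bound follows. ∎

### A.4 Equal moments and different maxima

For a probability measure $\mu$, let $V(\mu)$ be the expected maximum of $K$ independent draws from $\mu$.

**Lemma 9.** For every integer $n\ge1$ there are nonnegative measures $\sigma_+,\sigma_-$ on $[-1,1]$ with equal moments of orders $0,\dots,n$. Their common mass satisfies $m\le\min\{1/2,\,12^n/K\}$, and $\mu_\pm=\sigma_\pm+(1-m)\delta_0$ satisfy

$$
V(\mu_+)-V(\mu_-)\gtrsim\min\{1,\lambda/n\}.
$$

*Proof.* Set $j=\min\{n,\lceil\log_{12}K\rceil\}$, $\rho=j/(2n)$ and $d=\rho/2000$. We first match $j$ moments of $\delta_d$ using nonpositive points. We then repair the remaining moments at small cost.

Let $\alpha$ be the signed measure of Lagrange weights for extrapolating to $d$ from the nodes $-id/j$, $0\le i\le j$. Its total variation satisfies

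$$
\|\alpha\|\le\sum_{i=0}^j\frac{(2j)^j}{i!\,(j-i)!}\le(4e)^j\le11^j.
$$

Let $Q$ be a real polynomial of degree at most $n$ with $|Q(x)|\le d+|x|$ on $[-1,1]$. The function

$$
\zeta\longmapsto\frac{e^{\mathrm in\zeta}Q(\sin\zeta)}{\zeta+\mathrm id}
$$

is holomorphic on the closed upper half-plane and bounded by $\sqrt2$ on the real line. It tends to zero at infinity there, because its numerator is a polynomial in $e^{\mathrm i\zeta}$. The maximum principle and conjugation give

$$
|Q(\sin\zeta)|\le\sqrt2\,(d+|\zeta|)\,e^{n|\operatorname{Im}\zeta|}\qquad(\zeta\in\mathbb C).
$$

For $|z|\le\rho\le1/2$ we have $|\arcsin z|\le2\rho$, so $|Q(z)|\le5\rho e^j$. Apply Cauchy's estimate on discs of radius $\rho/2$ centered in $[-d,d]$. The Lagrange remainder formula then gives

$$
\Big|Q(d)-\int Q\,d\alpha\Big|\le(2d)^{j+1}\cdot5\rho e^j(2/\rho)^{j+1}=20d\Big(\frac e{500}\Big)^j\le\frac d8.
$$

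Apply the Hahn–Banach and Riesz theorems in the norm $\sup_x|Q(x)|/(d+|x|)$. They provide a signed measure $\beta$ on $[-1,1]$ such that $\delta_d-\alpha-\beta$ annihilates all polynomials of degree at most $n$, and

$$
\int(d+|x|)\,d|\beta|\le d/8.
$$

In particular, $\|\beta\|\le1/8$. With $p=1/(2000K)$ and the Jordan decompositions of $\alpha$ and $\beta$, define

$$
\sigma_+=p(\delta_d+\alpha_-+\beta_-),\qquad\sigma_-=p(\alpha_++\beta_+).
$$

Their moments agree through order $n$. Their mass satisfies $m\le12^jp$, so $m\le12^n/K$ and $m\le12Kp<1/2$. Also $m^K\le m^2\le Kp/8$.

Move the mass contributed by $\beta_\pm$ to zero. By coupling the draws, this changes $V(\mu_+)-V(\mu_-)$ by at most $Kp\int|x|\,d|\beta|\le Kpd/8$. Afterwards $\mu_-$ is supported on $[-d,0]$, so its expected maximum is at most zero.

Under the modified $\mu_+$, the maximum equals $d$ with probability $1-(1-p)^K\ge Kp/2$. It is always at least $-d$, and it is negative with probability at most $m^K$. Hence the original measures satisfy

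$$
V(\mu_+)-V(\mu_-)\ge Kpd\Big(\frac12-\frac18-\frac18\Big)\gtrsim\frac jn\gtrsim\min\{1,\lambda/n\}.\qquad∎
$$

### A.5 Proof of the lower bounds in Theorem 3

We use Le Cam's two-point bound. If two laws have regrets differing by $\Delta$, and their data distributions have total variation distance at most $1/2$, then every audit has worst-case error at least $\Delta/4$. In this subsection there is one prompt and all judges output the same constant. Regret is then $\mathbb E\max_kq_k-\mathbb Eq$.

**The sampling term.** Let $q$ be Bernoulli$(p)$ and let every anchor equal $q$. The regret $1-(1-p)^K-p$ has derivative at least $K/4$ for $p\le1/(4K)$. Compare $p=1/(8K)$ with $p(1+\sqrt{K/N})$. The regrets differ by at least $\sqrt{K/N}/32$. The Kullback–Leibler divergence of the $N$ observations is at most $1/(8(1-p))<1/7$. Pinsker's inequality gives $\mathcal E\gtrsim\sqrt{K/N}$.

**Notation for binary anchors.** Write $q=(1+x)/2$ and $Y_\ell=(1+y_\ell)/2$, with $\mathbf y\in\{-1,1\}^L$. Densities, norms and Fourier coefficients $\widehat f(T)$ refer to the uniform measure on this cube. Independent anchors have density

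$$
\Lambda_x(\mathbf y)=\prod_\ell(1+xy_\ell),\qquad\widehat\Lambda_x(T)=x^{|T|}.
$$

A density $H$ is *$n$-wise uniform* if $\widehat H(T)=0$ for $1\le|T|\le n$. At $q=1/2$, every $t$-wise uniform density satisfies (1).

**Lemma 10 (O'Donnell and Zhao, 2018, proof of Theorem 1.1, rescaled).** For every $f\ge0$ on the cube and $1\le n\le L$, there is an $n$-wise uniform density $H$ with $f\le w_n(f)H$, where

$$
w_n(f)=\widehat f(\varnothing)+e^n\Big(\sum_{1\le|T|\le n}\widehat f(T)^2\Big)^{1/2}.
$$

We need one consequence. Suppose $z\ge1$ and $|x|\le\min\{1,z\sqrt{t_0/L}\}$. Then

$$
\sum_{j=1}^{t_0}\binom Ljx^{2j}\le\sum_{j=1}^{t_0}\frac{(z^2t_0)^j}{j!}\le z^{2t_0}e^{t_0},
$$

so $w_{t_0}(\Lambda_x)\le2(e^{3/2}z)^{t_0}$. The functional $w_{t_0}$ is convex and positively homogeneous. Also, if $H$ is $t_0$-wise uniform, then $(H(\mathbf y)+H(-\mathbf y))/2$ is $t$-wise uniform, because its odd Fourier coefficients vanish. Thus any nonnegative mixture $f$ of these $\Lambda_x$, of total mass $m$, satisfies

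$$
f\le4m\,(e^{3/2}z)^{t_0}H\quad\text{for some $t$-wise uniform density }H. \tag{11}
$$

**Making the observations identical.** Take the measures of Lemma 9 and a scale $a\in(0,1]$. Let $q=(1+ax)/2$ with $x\sim\mu_\pm$. The means agree, so the two regrets differ by

$$
\gtrsim a\min\{1,\lambda/n\}. \tag{12}
$$

With independent anchors, the two observable densities differ by

$$
D=\int\Lambda_{ax}\,d(\sigma_+-\sigma_-)(x),
$$

and $\widehat D(T)=0$ for $|T|\le n$.

Suppose that $n=t$ and that $D\le H/2$ for some $t$-wise uniform density $H$. Since $m\le1/2$, the function $H-D/(1-m)$ is also a $t$-wise uniform density. Keep independent anchors on the components $\sigma_\pm$. On the component $(1-m)\delta_0$, use $H$ in the minus law and $H-D/(1-m)$ in the plus law. Both laws belong to $\mathcal P_t$, and their observable densities coincide:

$$
\int\Lambda_{ax}\,d\sigma_++(1-m)H-D=\int\Lambda_{ax}\,d\sigma_-+(1-m)H. \tag{13}
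$$

It remains to choose $n$ and $a$.

**Case 1: $K^{1/s}\ge540$.** Here $s<\lambda\le\log N$, so $s=t_0$. Take $n=t$, $z=K^{1/s}/540$ and $a=\min\{1,z\sqrt{s/L}\}$. We have $m\le12^{s+1}/K$ and $s\ge2$. By (11),

$$
D\le\int\Lambda_{ax}\,d\sigma_+\le48\Big(\frac{12e^{3/2}}{540}\Big)^sH\le48\cdot10^{-s}H\le H/2.
$$

Thus (13) applies. Since $t\le2s\le\lambda$, the gap (12) is $\gtrsim a\gtrsim\min\{1,\Delta_{\rm aud}\}$.

**Case 2: $K^{1/s}<540$.** Now $\lambda/s<7$ and $\Delta_{\rm aud}\asymp\lambda/\sqrt{sL}$. Take $n=t$ if $s=t_0$, and $n=\lceil\log N\rceil$ otherwise. In either case $s\le n\le\min\{2s,L\}$. With $a=\sqrt{n/L}/20$, the gap (12) is $\gtrsim\Delta_{\rm aud}$. Parseval's identity and $2m\le1$ give

$$
\|D\|_2^2\le\sum_{j>n}\binom Lja^{2j}\le\sum_{j>n}\Big(\frac e{400}\Big)^j\le\frac{144^{-n}}{143}.
$$

If $s=t_0$, then $w_t(D_+)\le(1+e^t)\|D\|_2\le1/2$. Lemma 10 gives $D\le H/2$, so (13) again makes the observations identical. Otherwise, keep the anchors fully independent. The $N$ observations then have total variation distance at most $N\|D\|_2/2\le1/22$.

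In all cases $\mathcal E\gtrsim\min\{1,\Delta_{\rm aud}\}$. Together with the sampling term, this proves (2). Whenever $s=t_0$, the constructed laws are observationally identical. Taking $N\ge\max\{K,e^{t_0}\}$ proves (3). ∎

### A.6 Proof of Corollary 4

For large $C_0$ and small $\varepsilon_0$, Theorem 3 reduces the problem, up to constants, to $\Delta_{\rm aud}\le\varepsilon$. In the first two rows $s=t$, and solving for $L$ gives the stated orders.

For $t=L$ we have $s\asymp\min\{L,\log N\}$. Always $\Delta_{\rm aud}\ge\lambda/\sqrt{sL}$, which gives necessity. When $s\ge\lambda$, also $\Delta_{\rm aud}\le e\lambda/\sqrt{sL}$, which gives sufficiency. Binary anchors of order $L$ are independent, so the lower bound applies to independent panels.

Every law in $\mathcal P_2$ satisfies the conditions of Afrin and Shihab, so the lower bound transfers. Their conditions give $\mathbb E(\bar Y-q)^2\le1/L$. The plug-in bias is therefore at most $2\sqrt{K/L}$, which gives the upper bound. ∎

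### A.7 Proof of Theorem 5

Maximizing $\bar Y_k$ loses at most $2\max_k|\bar Y_k-q_k|$. Lemma 7 and (8) therefore give all three upper bounds.

For the lower bounds in (a) and (b), we first find $a\in(0,1]$ with $a\gtrsim\min\{1,\Delta_{\rm sel}\}$, a $t$-wise uniform density $H$, and a function $f$ such that

$$
0\le f\le\min\{\Lambda_a,\ 4KH\},\qquad\widehat f(\varnothing)\ge3/4.
$$

- If $K^{1/t_0}\ge e^{3/2}$, take $z=e^{-3/2}K^{1/t_0}$, $a=\min\{1,z\sqrt{t_0/L}\}$ and $f=\Lambda_a$. Equation (11) supplies $H$.
- Otherwise $\Delta_{\rm sel}\asymp\sqrt{\lambda/L}$. Take $a=\min\{1,\sqrt{\lambda/L}\}$, $H=1$ and $f=\Lambda_a\mathbf 1\{\Lambda_a\le4K\}$. The discarded mass is at most $\|\Lambda_a\|_2^2/(4K)=(1+a^2)^L/(4K)\le1/4$.

Let $p=1/(5K)$. With probability $p$, a candidate is *good*, with quality $(1+a)/2$ and anchor density $\Lambda_a$. Otherwise it is *ordinary*, with quality $1/2$ and anchor density $H$. Both $p\Lambda_a$ and $(1-p)H$ dominate $pf$. We can therefore mark a part of each class so that each marked part has joint density $pf$. Each has probability $p'=p\widehat f(\varnothing)\in[3p/4,p]$.

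**Part (a).** Reveal to the selection rule all marks and the qualities of all unmarked candidates. Given this information and the anchors, marked candidates are independently good with probability $1/2$. The probability that exactly two candidates are marked and all others are ordinary is

$$
\binom K2(2p')^2(1-p-p')^{K-2}\gtrsim1.
$$

On this event, any rule loses $a/2$ with conditional probability at least $1/4$. Its regret is $\gtrsim a$.

**Part (b).** Choose two score vectors with different aggregate values. In one law, give the higher vector exactly to marked good candidates. In the other, give it exactly to marked ordinary candidates. Both laws lie in $\mathcal Q_t$. They have the same distribution of $(\mathbf r,\mathbf Y)$ and the same distribution of $q$. The probabilities of selecting a good candidate are

$$
1-(1-p')^K+(1-p')^{K-1}(p-p')\qquad\text{and}\qquad(1-p')^{K-1}p.
$$

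Their difference is $1-(1-p')^{K-1}\gtrsim1$. Selected quality and regret thus both differ by $\gtrsim a$. The sampling term follows from Theorem 3.

**Part (c).** Theorem 3 supplies the sampling term, and the whole bound when $t_0<\lambda$. It suffices to prove a lower bound of order $\min\{1,\sqrt{\lambda/L}\}$ for independent anchors.

Let $n=\lceil K^{1/5}\rceil$ and $\bar\theta=3(1+n^2)$, so that $\bar\theta\le K$ for large $K$. Let $\alpha$ be the signed measure of Lagrange weights for extrapolating to $0$ from the $n+1$ Chebyshev extrema of $[3,\bar\theta]$. The weights alternate in sign. Hence, with $T_n$ the Chebyshev polynomial,

$$
\|\alpha\|=T_n(1+2/n^2)\le\cosh2<4.
$$

The positive and negative parts of $\delta_0-\alpha$ have equal mass, at most $5/2$. Normalize them to probability measures $\nu_\pm$. These have equal moments through order $n$, and

$$
\int(1-\theta/K)^K\,d(\nu_+-\nu_-)(\theta)\ge\frac{1-4e^{-3}}{5/2}>\frac14. \tag{14}
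$$

Put $a=\min\{1,\sqrt{\lambda/(10L)}\}$ and keep the ensemble scores constant. Define two priors on $\mathcal P_t$ by taking many equally likely prompts and assigning each an independent hidden $\theta\sim\nu_\pm$. On that prompt, quality is $(1+a)/2$ with probability $\theta/K$ and $1/2$ otherwise. The anchors are independent Bernoulli$(q)$ variables.

As the number of prompts tends to infinity, the chance of a repeat among $N$ draws vanishes, and regret converges in $L^1$ to its prior mean. By (14) and equality of first moments, the two prior means differ by at least $a/8$.

The $K$ anchor vectors on one prompt have density

$$
\int\prod_{k=1}^K\Big(1+\frac\theta K\big(\Lambda_a(\mathbf y_k)-1\big)\Big)\,d\nu_\pm(\theta).
$$

Let $\chi=\|\Lambda_a-1\|_2^2\le K^{1/10}$. Products of the factors $\Lambda_a(\mathbf y_k)-1$ over different index sets are orthogonal. The squared $L^2$ distance between the two densities is therefore at most

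$$
\sum_{j>n}\binom Kj\chi^j(\bar\theta/K)^{2j}\le\sum_{j>n}\big(\chi\bar\theta^2/K\big)^j.
$$

Since $\chi\bar\theta^2/K=O(K^{-1/10})$, this is at most $144^{-n}/143$ for large $K$. Even if the auditor receives all $K$ records on each of $N\le e^n$ distinct prompts, the total variation distance is at most $1/22$. Le Cam's bound, applied to the two priors, gives error $\gtrsim a$. ∎

### A.8 Proof of Corollary 6

Jensen's inequality gives $\mathbb E\max_k|q'_k-q_k|\le\sqrt{v\log(2K)}$. The regrets defined by $q$ and $q'$ differ by at most twice this amount. Applying Theorem 3 to $q'$ proves the upper bound.

The class contains $\mathcal P_t$, so only the last term needs a new lower bound. Let $q'$, all anchors and all judges equal $1/2$, and put $d=\min\{1/2,\sqrt{v\lambda}\}$. Compare $q\equiv1/2$ with the law in which $q=1/2+d$ with probability $1/K$ and $q=1/2$ otherwise. Both satisfy the exponential moment condition and produce identical observations. Their regrets differ by

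$$
d\big(1-(1-1/K)^K-1/K\big)\ge d/8.\qquad∎
$$
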